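# Split Conditions: How Many Does Probabilistic Trace Abstraction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ProbTA algorithm of Li, Han and He bounds a violation probability by maximum reachability in a Markov decision process of traces. It tightens the bound by splitting the precondition into cases at the program entry. We ask how many cases such a proof needs, allowing arbitrary predicates and modules of any size.

For programs whose runs all terminate, a proof of error at most $1/3$ with $K$ cases yields a derandomisation using $O(1+\log K)$ runs. For randomised quicksort on $n$ keys and any fixed threshold $\beta\in(0,1)$, a bound of $o(n^2)$ comparisons is provable if and only if $K/n\to\infty$. For fixed $\varepsilon>0$ and $n^{1+\varepsilon}\le K\le n!$, the best provable bound is $\Theta(n^2(\log\log K)^2/\log K)$. The textbook bound $O(n\log n)$ therefore needs $n^{\Omega(n)}$ cases. Polynomially many nodes suffice once a split may be placed before every coin toss.

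## 1 Introduction

Many randomised algorithms work because the input is fixed before the coins are tossed. Every choice of coins may be bad for some input, while every input is bad for few choices of coins. A verification method has to account for this order of quantifiers.

We study how the order is enforced in ProbTA [11], a probabilistic extension of trace abstraction [8]. Its judgement

$$\vdash_\beta\{\varphi_e\}\ P\ \{\varphi_f\}$$

says that, from every state satisfying $\varphi_e$, the program $P$ violates $\varphi_f$ with probability at most $\beta$. The algorithm of Li, Han and He collects the possibly violating traces in a *violating module*. It reads this module as a Markov decision process (MDP) and computes the maximum reachability probability, called the *MDP upper bound*.

This bound may add up traces that need different inputs. To separate such incompatible traces, the algorithm inserts *split conditions* at the entry of the module. The proof rule of [11] is complete, but its completeness proof takes the program itself as the violating module and uses the exact violation probability. It leaves the following question untouched.

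> How many split conditions are needed before the MDP upper bound falls below the threshold?

We treat this as a question about a game. A proof with $K$ cases defeats an adversary who names one of the cases in advance, then watches the coins and fills in the input as the program reads it. With $K=1$ this is the adaptive adversary of online computation [3]. With one case per input it is the oblivious adversary of the true semantics. The difficulty is the range in between, where the cases can be arbitrary sets of inputs.

We obtain three results.

- **Splits derandomise.** If all runs of a program terminate, a proof with $K$ cases gives a deterministic way to set the coins in $O(1+\log K)$ runs so that, on every input, few runs violate. For two standard problems solved with $q\le n/24$ queries, this gives the tight bound $\log K=\Theta(n/q)$.
- **A trade-off for quicksort.** This is our main result. Fix $\beta\in(0,1)$, let $K\le n!$, and put $k=\ln(8+K/n)$. The best comparison bound provable with $K$ cases lies between $\Omega(n^2/k)$ and $O(n^2\ln^2k/k)$. The upper bound is tight when $K=O(n)$ and when $K\ge n^{1+\varepsilon}$. In the remaining window we leave a gap of $O((\log\log n)^2)$.
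- **The position of the splits is the obstacle.** If splits may precede every coin toss, the bound $O(n\log n)$ has a proof with polynomially many nodes.

Throughout, we count cases and nodes and do not charge for the length of predicates. The lower bounds therefore hold for every theory solver and every refinement heuristic.

Section 2 gives an example and Section 3 fixes the definitions. Section 4 treats general programs and Section 5 treats quicksort. Sections 6 and 7 discuss related work and conclude. The two longer proofs are in the Appendix.

## 2 Motivating Example

### 2.1 Motivating Example

**Example 2.1.** Let $n=2^r$ with $r\ge2$, let $a$ be an array of $n$ bits, and let $\oplus$ be fair probabilistic choice.

```
{ a contains at most n/4 ones }
i := 0;
repeat r times ( i := 2i  ⊕  i := 2i+1 );
x := a[i]
{ x = 0 }
```

Bob mines at most a quarter of a field, and Alice steps on a random cell. The violation probability is $1/4$. Suppose we only want to prove the threshold $\beta=1/2$.

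Every sequence of coins leads to a violation for some array. Without splits, the violating module must keep all $n$ of these traces, and its MDP upper bound is $1$.

Under a split condition $H$, the module must keep the trace of every cell that is mined in some array of $H$. To reach the threshold, all arrays of $H$ must have their mines in one set of $n/2$ cells. The number of cases is therefore at least

$$\binom{n}{n/4}\Big/\binom{n/2}{n/4}\ \ge\ 2^{n/4}.$$

This is doubly exponential in the number of coins.

### 2.2 Discussion

The example is easy to count because all coins are tossed before the input is read. In general, coins and reads alternate. Each branch taken then restricts the adversary's later choices, and the MDP upper bound is the value of a game with many rounds.

Three questions arise. Could a different program for the same task have a short proof? What can be proved with fewer cases if we weaken the specification? Would splitting elsewhere help? Sections 4.1, 5 and 4.2 address them in turn.

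## 3 Preliminaries

**Programs and Traces.** We use the model of [11]. A program $P$ is a deterministic control-flow automaton with language $\mathcal L(P)$. Each probabilistic choice is a *coin*: a location with two outgoing labels $\mathtt{Pb}_{(i,\mathtt L)}$ and $\mathtt{Pb}_{(i,\mathtt R)}$, which leave the state unchanged. Other labels are *non-random* and denote partial functions on states. A trace with $j$ coin labels has weight $2^{-j}$.

For a set $H$ of initial states, $V(H)$ is the set of traces in $\mathcal L(P)$ that are executable from some state of $H$ and, from that state, end in $\neg\varphi_f$.

**Mergeable Sets and the MDP Upper Bound.** A finite set of traces is *mergeable* if any two of its members first differ at the two sides of one coin. For any set of traces $\Theta$, let

$$U(\Theta)=\sup\Big\{\sum_{\tau\in\Pi}wt(\tau)\ \Big|\ \Pi\subseteq\Theta\text{ finite and mergeable}\Big\}.$$

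If $\Theta$ is the language of a control-flow MDP in the sense of [11], then $U(\Theta)$ is its MDP upper bound. Indeed, finitely many traces accepted under one strategy are mergeable, and every finite mergeable subset is followed by some finite-memory strategy.

**Fact 3.1.** *$U$ is monotone. The function $u(\tau)=U(\{\tau'\mid\tau\tau'\in\Theta\})$ equals $1$ on $\Theta$, and*

$$u(\tau\sigma)\le u(\tau)\ \text{ for non-random }\sigma,\qquad u(\tau\,\mathtt{Pb}_{(i,\mathtt L)})+u(\tau\,\mathtt{Pb}_{(i,\mathtt R)})\le2u(\tau).$$

The inequalities follow by prefixing mergeable sets with the labels shown and, for a coin, taking their union.

**Split Certificates.** After splitting, a violating module starts with $K$ edges $\mathtt{assume}\ H_i$ whose conditions cover $\varphi_e$. For the proof to be valid, the part behind the $i$-th edge must accept all of $V(H_i)$. The proof succeeds if every part has MDP upper bound at most $\beta$. By monotonicity, it then yields the following object.

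**Definition 3.2.** A *split certificate* with $K$ cases for $\vdash_\beta\{\varphi_e\}P\{\varphi_f\}$ is a family $H_1,\dots,H_K$ whose union is the set of states satisfying $\varphi_e$, such that $U(V(H_i))\le\beta$ for every $i$.

Conversely, suppose $P$ reaches only finitely many states from $\varphi_e$. Then each $V(H_i)$ is regular by the subset construction, and it is prefix-free. It can serve as the violating module of its case, with $\mathcal L(P)\setminus V(H_i)$ as the certified module. All split certificates constructed below are for such programs, so they give actual ProbTA proofs.

**Notations.** We write $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$. Expressions such as $x\ln x$ are $0$ at $x=0$.

## 4 Split Conditions in General

### 4.1 Splits at the Entry

We first show that a certificate with few cases makes the coins almost unnecessary. The idea is to use the MDP values of all cases together as a pessimistic estimator [16]. For $0<\beta<\gamma<1$, put

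$$d(\gamma,\beta)=\gamma\ln\frac\gamma\beta+(1-\gamma)\ln\frac{1-\gamma}{1-\beta}.$$

**Theorem 4.1.** *Suppose every run of $P$ from $\varphi_e$ terminates, and $P$ has a split certificate with $K$ cases and threshold $\beta$. Let $N>\ln K/d(\gamma,\beta)$, and run $P$ a total of $N$ times from the same input. There is a deterministic rule for setting the coins, depending only on the traces so far, under which fewer than $\gamma N$ runs violate, for every input satisfying $\varphi_e$.*

*Proof.* Let $u_i$ be the function of Fact 3.1 for $V(H_i)$, and let $\lambda=\frac{\gamma(1-\beta)}{\beta(1-\gamma)}>1$. Let $\tau_j$ be the current trace of run $j$, which is empty if the run has not started. Put

$$\Psi=\sum_{i=1}^K\prod_{j=1}^N\big(1+(\lambda-1)u_i(\tau_j)\big).$$

Initially

$$\Psi\le K(1+(\lambda-1)\beta)^N=Ke^{-Nd(\gamma,\beta)}\lambda^{\gamma N}<\lambda^{\gamma N}.$$

By Fact 3.1, a non-random label does not increase $\Psi$, and at each coin some side does not increase it. The rule takes such a side.

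Suppose the input lies in $H_i$ and $v$ runs violate. At the end the $i$-th summand is at least $\lambda^v$, so $v<\gamma N$. ∎

A *$q$-query program* is one whose runs all terminate and access the input only through at most $q$ queries. Its postcondition is that its yes/no answer is correct.

**Corollary 4.2.** *Suppose a decision problem needs $D$ queries deterministically. Then every split certificate with threshold $1/3$, for any $q$-query program solving it, satisfies $q(1+17\ln K)\ge D$.*

*Proof.* We have $d(\frac12,\frac13)=\frac12\ln\frac98>\frac1{17}$. Apply Theorem 4.1 with $\gamma=\frac12$ and $N=\lfloor17\ln K\rfloor+1$, and output the majority answer. ∎

This bound is tight for two standard problems, each solvable with error $1/3$ by one random query.

- *Polling.* Given $n$ bits whose minority value occurs at most $n/12$ times, find the majority value by reading bits.
- *Matrix zero test.* Given an $n\times n$ matrix over a finite field with at least $6n$ elements, decide whether it is zero, using matrix–vector products. This is the core of Freivalds' algorithm [6].

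**Theorem 4.3.** *For both problems and $1\le q\le n/24$, the least value of $\ln K$, over all $q$-query programs and their split certificates with threshold $1/3$, is $\Theta(n/q)$.*

*Proof.* After at most $n/12$ bit queries, both majorities remain possible. After fewer than $n$ products with result zero, a non-zero matrix remains possible. Corollary 4.2 gives the lower bounds.

For the upper bounds, fix $G$ groups of $q$ queries, where $G$ is a power of two. The program picks a group uniformly and answers from that group alone. Suppose every input makes at most $G/3$ groups answer wrongly. Splitting according to the set of wrong groups then gives a certificate with at most $2^G$ cases.

For polling, take disjoint groups with $n/2<Gq\le n$, and answer by majority within the group. At most $n/(6q)<G/3$ groups are wrong.

For the zero test, take $3n\le Gq<6n$ and use $Gq$ distinct vectors of the form $(1,x,\dots,x^{n-1})$. Answer "zero" if all products in the group vanish. Any $n$ of the vectors are independent, so fewer than $n/q\le G/3$ groups are wrong. ∎

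### 4.2 Splits before Every Coin

For contrast, we allow splits inside the module. An *annotated module* is a finite graph in which each node $d$ carries a program location and a predicate $I(d)$. The initial node carries the initial location and a predicate implied by $\varphi_e$. Each node with a satisfiable predicate has one of three kinds.

- A *goal* node has no obligations and counts as a violation.
- A *split* node has edges $\mathtt{assume}\ I(d_j)$ to step nodes $d_j$ at the same location, where the $I(d_j)$ cover $I(d)$.
- A *step* node has, for each program edge $\sigma$ leaving its location, an edge $\sigma$ to a node $d'$ at the target location, with $\{I(d)\}\,\sigma\,\{I(d')\}$ valid. At the exit location, $I(d)$ must imply $\varphi_f$.

Every execution can be followed in the graph, and every violating execution meets a goal node. Hence the maximum probability of reaching a goal node bounds the violation probability. The next proposition is a routine rounding of the exact quantitative invariant [14].

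**Proposition 4.4.** *Let $r\ge1$ and $0<\varepsilon<1$. Suppose that, from $\varphi_e$, the probability that $P$ violates $\varphi_f$ or tosses more than $r$ coins is at most $p\le1$. Then some annotated module with $O(|P|\,r^3/\varepsilon^2)$ nodes proves the threshold $p+\varepsilon$.*

*Proof.* Let $v_t(\ell,s)$ be the maximum probability, from location $\ell$ and state $s$, of violating or tossing more than $t$ coins. Put $M=\lceil2r/\varepsilon\rceil$. For $0\le t\le r$ and $0\le a\le M$, create a node $(\ell,t,a)$ with predicate $v_t(\ell,\cdot)\le a/M$. The goal nodes are those with $a=M$. The initial node is $(\ell_0,r,\lceil Mp\rceil)$.

Let $a<M$. If $\ell$ is not a coin, the node is a step node whose successors keep $t$ and $a$; at the exit, its predicate implies $\varphi_f$. If $\ell$ is a coin and $t=0$, its predicate is unsatisfiable.

Otherwise let $\ell_{\mathtt L},\ell_{\mathtt R}$ be the successors of the coin. Split into cases $b=0,\dots,\min(M,2a)$, and put $b'=\min(M,2a+1-b)$. Case $b$ steps to $(\ell_{\mathtt L},t-1,b)$ and $(\ell_{\mathtt R},t-1,b')$, and its predicate is the conjunction of theirs. A state $s$ is covered by the case $b=\lceil Mv_{t-1}(\ell_{\mathtt L},s)\rceil$.

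The quantity $(a+t/2)/M$ is non-negative, is at least $1$ at goal nodes, and never increases in expectation. Initially it is at most $p+(1+r/2)/M\le p+\varepsilon$. ∎

## 5 The Trade-Off for Quicksort

### 5.1 Framework

Let $\mathrm{QS}_n$ be randomised quicksort on $n$ items with keys $1,\dots,n$. An input is thus one of the $n!$ orders of the items.

The program keeps a list of unsorted *segments*. In each *round* it selects, by any fixed deterministic rule, a segment $S$ with $m\ge2$ items. It draws a uniform pivot $p\in S$ from fair coins by rejection sampling. It compares $p$ with the other items of $S$, adds $m-1$ to a counter $C$, and replaces $S$ by the parts below and above $p$. Keys are accessed only through these comparisons.

The postcondition is $C\le T$. Let $T_\beta(n,K)$ be the least integer $T$ that has a split certificate with at most $K$ cases and threshold $\beta$.

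**Theorem 5.1.** *Fix $\beta\in(0,1)$ and $\varepsilon>0$. For large $n$ and $1\le K\le n!$, put $k=\ln(8+K/n)$. Then*

$$\Omega\Big(\frac{n^2}{k}\Big)\ \le\ T_\beta(n,K)\ \le\ O\Big(\frac{n^2\ln^2k}{k}\Big).$$

*If moreover $K\ge n^{1+\varepsilon}$, then*

$$T_\beta(n,K)=\Theta\Big(\frac{n^2(\ln\ln K)^2}{\ln K}\Big).$$

*The constants depend only on $\beta$ and, in the last formula, on $\varepsilon$.*

**The Game.** Fix $T$ and a set $H$ of orders. In each round chance picks the pivot $p$. An adversary then gives an *answer* $Z\subseteq S\setminus\{p\}$, the set of items below $p$.

A *position* is a sequence of such rounds. An order is *consistent* with a position if it produces all the answers given. At a final position exactly one order is consistent. The value there is $1$ if this order lies in $H$ and $C>T$, and is $0$ otherwise. At any other position $x$,

$$\mathrm{val}_H(x)=\frac1m\sum_{p\in S}\max_Z\ \mathrm{val}_H(x,p,Z).\tag{1}$$

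An answer is *legal* if some order of $H$ remains consistent. Illegal answers have value $0$, so for non-empty $H$ an optimal adversary may be assumed to play legally.

**Lemma 5.2.** *$U(V(H))$ is the value of the initial position.*

*Proof.* Inside the sampler, an executable trace is determined by its coins. The coin sequences returning a given pivot have total weight $1/m$. Partitioning uses no coins, and its trace is determined by the answer. So a mergeable set continues each coin sequence with at most one answer, and these answers can be chosen independently for different sequences. Hence the function $u$ of Fact 3.1 satisfies (1) between rounds. It agrees with the value at final positions, and backward induction finishes the proof. ∎

### 5.2 Upper Bound: Marked Items

A useful split condition names a few items and promises that they are evenly spread. The adversary cannot misplace these when they are drawn as pivots.

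**Theorem 5.3.** *For integers $2\le s\le n$,*

$$T_\beta\big(n,\ n(4s)^s\big)\le\Big\lceil\frac{53\,n^2\ln s}{\beta s}\Big\rceil.$$

*Proof.* Divide the ranks into $s$ consecutive blocks of size $\lfloor n/s\rfloor$ or $b=\lceil n/s\rceil$. For a tuple $x=(x_1,\dots,x_s)$ of *marked* items, let $H_x$ be the set of orders that put $x_j$ in block $j$ for every $j$.

There are at most $s^n$ assignments of items to blocks. A uniformly random tuple fits a given assignment with probability at least $(2s)^{-s}$. After drawing $n(4s)^s$ tuples, the expected number of uncovered assignments is at most $s^ne^{-n2^s}<1$. So some $n(4s)^s$ of the sets $H_x$ cover all orders.

Fix a non-empty $H_x$ and a legal adversary. A segment with $m$ items, $j$ of them marked, is an interval of ranks containing at most $j$ whole blocks. Thus $m\le(j+2)b$. Put $h(j)=j\ln j$ and

$$\Phi=11b^2\sum_{\text{segments}}h(j)\ +\ 3b\cdot\#\{\text{items not yet used as pivots}\}.$$

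Since $h$ is increasing on the non-negative integers and superadditive, no round increases the first term. We claim that each round lowers $\Phi$ by at least $m$ in expectation.

If $j\le1$, then $m\le3b$ and the second term suffices. If $j\ge2$, then $m\le2jb$. The relative order of the marked items is fixed, so marked pivots alone lower $\sum h$ in expectation by

$$\frac1m\sum_{t=1}^j\big(h(j)-h(t-1)-h(j-t)\big)\ \ge\ \frac1m\Big(j^2\ln j-2\int_1^jt\ln t\,dt\Big)=\frac{j^2-1}{2m}\ \ge\ \frac{3m}{32b^2}.$$

This proves the claim. Since $b\le2n/s$,

$$\mathbb E[C]\le11b^2s\ln s+3bn\le53\,n^2\ln s/s.$$

Markov's inequality and Lemma 5.2 complete the proof. ∎

### 5.3 Lower Bound: One Large Case

Any cover by $K$ cases has a case of density at least $1/K$. We show that density alone suffices for the adversary.

**Theorem 5.4.** *Let $2\le\kappa\le n^2$ and $0<\delta\le1$. If $|H|\ge e^{-\kappa}n!$ and $T\le\delta^2n^2\ln^2\kappa/\kappa$, then $U(V(H))\ge1-30\delta$.*

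The adversary would like every pivot to be near the bottom of its segment. A set $H$ can forbid this for some pivots. But when such a pivot is forced upwards, a suitable answer raises the density of $H$ among the consistent orders. The density cannot exceed $1$, so this cannot happen too often. Appendix A.1 gives the exchange rate between density and sorting progress, and Appendix A.2 proves the theorem.

### 5.4 Lower Bound: Few Cases

Density does not explain everything. For constant $s$, the sets $H_x$ of Section 5.2 have constant density, yet our cover used linearly many of them. The next theorem shows that this factor $n$ is necessary for every cover.

**Theorem 5.5.** *For $\beta\in(0,1)$, $n\ge n_0(\beta)$ and $K\le n^2$,*

$$T_\beta(n,K)\ \ge\ \frac{(1-\beta)\,n^2}{128\,\lceil\log_2(2+64K/n)\rceil}.$$

The proof, in Appendix A.3, plays all $K$ games at once and builds an order that belongs to no case. Most items are placed at random and serve as pivots in many games together. An item is spent on a single game only when that game comes close to value $1$, which happens rarely.

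### 5.5 Consequences

*Proof of Theorem 5.1.* For the upper bound, if $K<64n$ then $k=O(1)$, and $C\le n^2/2$ always holds. Otherwise take the largest integer $s$ with $(4s)^s\le K/n$. Then $2\le s<n$ and $s\ln s=\Theta(k)$, so Theorem 5.3 gives $O(n^2\ln^2k/k)$.

If $K\ge n^{1+\varepsilon}$, apply Theorem 5.4 to the largest case, with $\kappa=\ln K$ and $\delta=(1-\beta)/31$. Here $\kappa=\Theta(k)$, so this matches the upper bound. Taking $\varepsilon=1$, it also gives $\Omega(n^2/k)$ for $K>n^2$. For $K\le n^2$, use Theorem 5.5. ∎

**Corollary 5.6.** *Fix $\beta\in(0,1)$ and let $K=K(n)\le n!$.*

1. *$T_\beta(n,K)=o(n^2)$ if and only if $K/n\to\infty$.*
2. *$T_\beta(n,K)=O(n\log n)$ if and only if $K=n^{\Omega(n)}$.*
3. *An annotated module with $O(n^3\log^3n)$ nodes proves $C\le6n\ln n/\beta$ with threshold $\beta$.*

*Proof.* Item 1 and the "if" part of item 2 are immediate from Theorem 5.1. If $T_\beta=O(n\log n)$, the first lower bound gives $k=\Omega(n/\log n)$. Hence $K\ge n^2$, and the tight bound gives $\ln K=\Omega(n\log n)$.

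For item 3, on every input quicksort makes at most $2n\ln n$ comparisons in expectation. It has at most $n$ rounds, each tossing $O(\log n)$ coins in expectation. By Markov's inequality, Proposition 4.4 applies with $p=2\beta/3$, $\varepsilon=\beta/3$ and $r=O(n\log n)$. ∎

## 6 Related Work

**Trace Abstraction and Splitting.** Smith, Hsu and Albarghouthi [18] first combined trace abstraction with probability. Their failure automata form a different proof system, to which our lower bounds do not apply. Mergeable sets, the MDP upper bound and split conditions come from Li, Han and He [11], whose refinement loop builds on probabilistic CEGAR [9]. The MDP bound is developed further in [12]. Češka et al. [4] use a similar mechanism: they bound a family of Markov chains by one MDP and refine by splitting the family. We know of no earlier trade-off between the number of cases and the bound that can be proved.

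**Adaptive Adversaries and Derandomisation.** Ben-David et al. [3] showed that randomisation gives no advantage against an adaptive offline adversary. Ajtai et al. [2] obtain deterministic communication protocols from streaming algorithms that withstand an adversary who sees their coins. These correspond to the case $K=1$ of Theorem 4.1. Adleman's argument [1] corresponds to one case per input. Our proof interpolates between the two using Raghavan's pessimistic estimators [16].

Adversaries restricted to a set of inputs appear in online learning [17], and limited advance information appears in advice complexity [15]. In our setting the program cannot use that information, since only the proof knows the case. When all coins come first, as in Example 2.1, a split certificate amounts to a family of containers in the sense of [5].

**Quicksort.** McIlroy's adversary [13] forces quadratic time by deciding comparisons lazily, even against random pivots. It is the closest predecessor of Theorem 5.1, and corresponds to $K=1$. Theorem 5.5 extends the quadratic bound to every cover by $O(n)$ sets. Theorem 5.4 handles an adversary confined to an arbitrary set of given density. Using log-density as a potential is familiar from lifting theorems in communication complexity [7]. Work on limited independence, such as [10], restricts the pivots rather than the adversary. Tail bounds for quicksort have been verified in a proof assistant [19].

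## 7 Conclusion

Split conditions at the entry are an expensive way to say that the input precedes the coins. For always-terminating programs, a proof with few cases already contains a derandomisation. For quicksort, linearly many cases give no asymptotic improvement over the worst case, and the true bound needs a constant power of the number of inputs. Allowing splits before each coin removes this obstacle, although finding suitable predicates automatically is a separate problem. The remaining gap in the trade-off is a factor $O((\log\log n)^2)$, for superlinear $K=n^{1+o(1)}$.

## A Supplementary Proofs

### A.1 One Round

Let $S$ have $m$ items. Let $\mu$ be the uniform distribution on its orders, and let $\nu$ be any distribution on them. Let $E(p,Z)$ be the event that the items below $p$ are exactly $Z$, and put

$$\Lambda(p,Z)=\frac{\nu(E(p,Z))}{\mu(E(p,Z))}.$$

**Lemma A.1.** *Let $\lambda,\theta>0$. Suppose $G(z)\le\theta z$ and $G(z)\le z\ln(em/z)$ for all integers $0\le z<m$. Define*

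$$c(p)=\min_{Z:\ \Lambda(p,Z)>0}\big(G(|Z|)-\lambda\ln\Lambda(p,Z)\big).$$

*Then $\frac1m\sum_{p\in S}c(p)\le2\theta+2m/\lambda$.*

*Proof.* By definition, $\Lambda(p,Z)\le\exp\big((G(|Z|)-c(p))/\lambda\big)$ for all $p$ and $Z$.

Fix a non-empty $B\subseteq S$ and put $\phi=|B|/m$. Classify orders by their lowest item $p$ from $B$ and the set $Z$ below it. This shows that the events $E(p,Z)$ with $p\in B$ and $Z\cap B=\emptyset$ partition all orders. Under $\mu$, the item $p$ is uniform in $B$ and independent of $Y=|Z|$. Summing the $\nu$-probabilities of these events gives

$$1\ \le\ \Big(\frac1{|B|}\sum_{p\in B}e^{-c(p)/\lambda}\Big)\cdot\mathbb E_\mu\big[e^{G(Y)/\lambda}\big].\tag{2}$$

For integers $z\ge0$ we have $\mu(Y\ge z)\le(1-\phi)^z\le e^{-\phi z}$. So $Y$ is stochastically dominated by an exponential variable of rate $\phi$, and

$$\mathbb E_\mu[e^{tY}]\le(1-t/\phi)^{-1}\qquad(0\le t<\phi).\tag{3}$$

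We bound the two terms of $c\le\min(c^+,\lambda)+(c-\lambda)^+$ using different choices of $B$.

*First term.* Take $B=\{p\mid c(p)>0\}$; if it is empty, the term vanishes. By $G(z)\le\theta z$, (2) and (3), the average of $e^{-c/\lambda}$ over $B$ is at least $1-\theta/(\lambda\phi)$. This also holds trivially when $\theta\ge\lambda\phi$. Since $\min(x,1)\le2(1-e^{-x})$ for $x\ge0$,

$$\frac1m\sum_{p\in S}\min(c(p)^+,\lambda)\ \le\ \frac{2\lambda}m\sum_{p\in B}\big(1-e^{-c(p)/\lambda}\big)\ \le\ 2\theta.$$

*Second term.* List the values of $c$ as $c_1\ge\dots\ge c_m$, and let $B$ consist of the first $j$ items, so that $\phi=j/m$. Maximising over $z$ shows that $z\ln(em/z)\le tz+me^{-t}$ for every $t$. Take $t=\lambda\phi/2$. Then (2) and (3) give

$$1\le2\exp\big((me^{-\lambda j/(2m)}-c_j)/\lambda\big).$$

Hence $(c_j-\lambda)^+\le me^{-\lambda j/(2m)}$, and

$$\frac1m\sum_j(c_j-\lambda)^+\le\sum_{j\ge1}e^{-\lambda j/(2m)}\le\frac{2m}\lambda.\qquad∎$$

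### A.2 Proof of Theorem 5.4

If $T<n-1$, the first round already violates the bound, so assume $T\ge n-1$. Put

$$m_0=\frac n{\sqrt\kappa}\ge1,\qquad g(m)=m\ln^+\frac m{m_0},\qquad\lambda=\sqrt{\frac{8T}\kappa},\qquad\alpha=\frac6{m_0}+\frac4\lambda.$$

At a position reached by legal answers, let $F$ be the sum of $g(|S|)$ over all segments, and let

$$D=\ln\frac{\#\{\text{consistent orders}\}}{\#\{\text{consistent orders in }H\}}\ \ge0.$$

Initially $F=g(n)=\frac n2\ln\kappa$ and $D\le\kappa$. We always have $F\le g(n)$, and $F=0$ at final positions. We describe an adversary under which

$$\Psi=F-\lambda D+\alpha C$$

is a submartingale.

Consider a round on a segment $S$ of size $m$. A uniform consistent order induces the uniform distribution $\mu$ on the orders of $S$. Let $\nu$ be the distribution induced by a uniform consistent order in $H$. An answer $Z$ to the pivot $p$ is legal exactly when $\Lambda(p,Z)>0$. It then changes $D$ by $-\ln\Lambda(p,Z)$.

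*Case $m\le m_0$.* Here $F$ does not change. For each $p$ the events $E(p,Z)$ partition the orders, so some $Z$ has $\Lambda(p,Z)\ge1$. This answer does not decrease $\Psi$.

*Case $m>m_0$.* Put $\theta=1+\ln(m/m_0)\le m/m_0$. An answer of size $z$ lowers $F$ by

$$\Delta(z)=g(m)-g(z)-g(z'),\qquad z'=m-1-z.$$

The function $g$ is non-negative and $\theta$-Lipschitz on $[0,m]$, so $\Delta(z)\le\theta+\theta z$. Next write $g(m)=(z+z'+1)\ln(m/m_0)$, and use $g(x)\ge x\ln(x/m_0)$ and $z'\ln(m/z')\le m-z'$. This gives

$$\Delta(z)\ \le\ z\ln\frac mz+z'\ln\frac m{z'}+\theta-1\ \le\ \theta+z\ln\frac{em}z.$$

Thus Lemma A.1 applies to $G=\Delta-\theta$. The adversary gives an answer attaining $c(p)$. The expected decrease of $F-\lambda D$ is then at most

$$3\theta+\frac{2m}\lambda\le\Big(\frac3{m_0}+\frac2\lambda\Big)m\le\alpha(m-1).$$

Since $C$ grows by $m-1$, the submartingale property follows.

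Stop when $C>T$ or the game ends. This takes at most $n$ rounds, and at that time $C\le T+n-1\le2T$. Let $w$ be the probability of stopping with $C>T$. The adversary can always finish the game legally, so $U(V(H))\ge w$ by Lemma 5.2. Optional stopping gives

$$g(n)-\lambda\kappa\ \le\ w\,g(n)+2\alpha T.$$

Using $\ln\kappa/\sqrt\kappa\le2/e$, we conclude that

$$1-w\ \le\ \frac{2\sqrt{8T\kappa}+12T\sqrt\kappa/n}{(n/2)\ln\kappa}\ \le\ 4\sqrt8\,\delta+24\delta^2\,\frac{\ln\kappa}{\sqrt\kappa}\ \le\ 30\delta.\qquad∎$$

### A.3 Proof of Theorem 5.5

Put

$$M=\frac2{1-\beta},\qquad J=\lceil\log_2(2+64K/n)\rceil,\qquad\xi=\frac1{2JM}.$$

The claimed bound is $\xi n^2/32$. Suppose that $H_1,\dots,H_K$ is a certificate for some $T<\xi n^2/32$. We construct an order outside every $H_i$.

We keep a position in each of the $K$ games, and we choose both pivots and answers. Illegal answers are allowed. The *slack* $y_i$ is one minus the value of the current position in game $i$. Initially $y_i\ge1-\beta$. By (1):

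> $(\ast)$ However we assign an answer to each pivot, the average of the resulting slacks is at least the current slack.

**The Construction.** We build the order from the bottom by *placing* items one at a time. Let $W$ be the set of unplaced items. We maintain the invariant that every order beginning with the placed sequence is consistent with all $K$ positions. While $|W|\ge2$, it follows that $W$ lies within one segment of each game. The answer to a placed pivot is determined by the placed sequence.

To *settle* game $i$, repeatedly play a placed item of its current segment as pivot, as long as some such pivot does not decrease $y_i$. By $(\ast)$, settling cannot stop at a segment consisting only of placed items. So while $|W|\ge2$, it stops at the segment $S\supseteq W$.

For $p\in W$, let $\rho_i(p)\,y_i$ be the slack after pivot $p$ and answer $S\setminus W$. Every placed pivot now decreases the slack. Hence $(\ast)$ implies that the average of $\rho_i$ over $W$ is at least $1$.

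We perform $\lfloor n/2\rfloor$ steps. Each step first settles all games and then does one of the following.

- *Special step.* If $\rho_i(p)>M$ for some $i$ and some $p\in W$, choose one such pair. Place $p$, and play it in game $i$ only.
- *Regular step.* Otherwise place a uniformly random $p\in W$. In each game $i$, play it with probability $1$ if $\rho_i(p)\ge1$, with probability $\xi$ if $1-\frac1{2J}\le\rho_i(p)<1$, and with probability $0$ otherwise.

Both kinds of step preserve the invariant and keep every slack positive.

**Regular Steps.** Fix a game, drop its index, and put $\Phi=y^{-J}$. With $p$ uniform in $W$, let $\eta=\mathbb E[(\rho-1)^+]$. Since $\mathbb E[\rho]\ge1$, we have $\mathbb E[(1-\rho)^+]\le\eta$. We use the inequalities

$$\rho^{-J}-1\le-\frac{\rho-1}M\quad(1\le\rho\le M),\qquad\rho^{-J}-1\le2J(1-\rho)\quad\Big(1-\frac1{2J}\le\rho<1\Big).$$

They show that the expected relative change of $\Phi$ is at most $-\eta/M+2J\xi\eta=0$.

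Let $a=\Pr[\rho\ge1]$ and $b=\Pr[\rho<1-\frac1{2J}]$. Then $b/(2J)\le\eta\le a(M-1)$, so $\xi b\le a(1-1/M)\le a(1-\xi)$. The item is therefore played in this game with probability

$$a+\xi(1-a-b)\ \ge\ \xi.\tag{4}$$

**Special Steps Are Rare.** Slacks never exceed $1$, so a special step for game $i$ requires $y_i<1/M$. At that moment $\Phi_i>M^J$, and the step at least halves $\Phi_i$. It therefore lowers $\Phi_i$ by at least $M^J/2$.

Settling never increases $\Phi_i$, and regular steps do not increase it in expectation. Initially $\Phi_i\le(1-\beta)^{-J}$. So the expected number of special steps for game $i$ is at most

$$2(1-\beta)^{-J}M^{-J}=2^{1-J}.$$

The expected total is at most $2K\cdot2^{-J}\le n/32$. With probability at least $3/4$, there are at most $n/8$ special steps, and hence at least $n/4$ regular ones.

**Every Game Is Long.** Let $R$ count the regular steps, and let $X_i$ count those played in game $i$. By (4), $2^{-X_i}e^{\xi R/2}$ is a supermartingale starting at $1$. After the last step, Markov's inequality gives

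$$\Pr\big[R\ge n/4\text{ and }X_i<\xi n/16\big]\le e^{-\xi n/16}.$$

Since $K\le n^2$, we have $J=O(\log n)$, so $Ke^{-\xi n/16}<1/2$ for $n\ge n_0(\beta)$. Hence some outcome of the construction has $X_i\ge\xi n/16$ for every $i$. Each of these rounds costs at least $|W|-1\ge n/2$ comparisons. In this outcome, every game has $C\ge\xi n^2/32>T$.

Finally, place the remaining items arbitrarily to obtain an order $\pi$, and settle all games. All items are now placed, so every game reaches a final position. This position is consistent with $\pi$, has $C>T$, and has positive slack. Its value is therefore $0$, which means that $\pi\notin H_i$. This holds for every $i$, contradicting the assumption that the cases cover all orders. ∎
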